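# Small Approximate Retracts of the Jaccard and ℓ₁ Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a set of $m$ non-negative vectors, under the weighted Jaccard metric or under $\ell_1$, and fix $\epsilon>0$. We show three things. (a) All non-negative vectors can be mapped into a set of polynomial size so that $X$ stays fixed and no distance grows by more than a factor $1+\epsilon$, plus $\epsilon$ times the distances of the two points from $X$. (b) A table of distances on this set, with the same guarantee, can be computed from $O_\epsilon(\log m)$ real linear measurements of each input. (c) The degree of the polynomial and the constant in the number of measurements must both be exponential in $1/\epsilon$. Clustering, Steiner trees and hierarchies of bounded depth, with arbitrary real vectors as centers, therefore reduce to their discrete versions, even when only the measurements are available.

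## 1 Introduction

The Jaccard distance between non-negative vectors is $D(y,y')=1-\sum_j\min(y_j,y'_j)/\sum_j\max(y_j,y'_j)$. On binary vectors it is the classical distance between sets. Many problems in this metric ask for new points: a median of the inputs, $k$ cluster centers, the ancestors in a tree, or the hubs of a network. Their common obstacle is the size of the search space.

Späth [21] showed that a median of $m$ vectors in $n$ dimensions can be found among $m^n$ canonical vectors. Chierichetti, Kumar, Pandey and Vassilvitskii [10] gave a PTAS for the median, ruled out an FPTAS unless P = NP, and asked about several centers. Their scheme is built for one center and one objective.

We ask whether the search space can be shrunk once, for all of these problems. Euclidean space has two tools for this. Projection onto the convex hull of the inputs expands no distance, and Kirszbraun's extension theorem implies that pairwise distances determine how well new points can be placed. Neither tool is available in $\ell_1$, of which the Jaccard metric contains nearly isometric copies. For example, $m$ points of $\ell_1$ at mutual distance 1 have median cost $m/2$ if they are scaled unit vectors, and $m-1$ if they are the scaled rows of a Hadamard matrix.

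**Our results.** Let $d$ be the Jaccard or the $\ell_1$ distance. Our main result (Theorems 3.1 and 4.1) is a set $\mathcal N$ and a map $\Pi:\mathbb R^n_+\to\mathcal N$ that fixes the inputs and satisfies, for all $y,y'$,

$$d(\Pi y,\Pi y')\le(1+\epsilon)\,d(y,y')+\epsilon\,\big(d(y,X)+d(y',X)\big).\tag{1.1}$$

For $\ell_1$ the set has size $m^C$ with $C=2^{O(\epsilon^{-4})}$, whatever the dimension. For the Jaccard metric there is a further factor $1+\log\sigma$, where $\sigma$ is the ratio of the largest to the smallest input norm. For fixed $\epsilon$ the set can be listed in polynomial time. Its points are real vectors even if the inputs are binary. Some additive term in (1.1) is unavoidable, since a Lipschitz map from a connected space to a finite set is constant.

The points of $\mathcal N$ are described by short formulas that do not depend on the data. We use this to show (Theorem 5.1) that $2^{\mathrm{poly}(1/\epsilon)}\log m$ oblivious linear measurements of each input suffice to compute a metric on $\mathcal N$ that dominates the true one and still satisfies (1.1). This plays the role that the Johnson–Lindenstrauss lemma and Kirszbraun's theorem play together in Euclidean space. If (1.1) is needed only when $y'$ is an input, as in clustering, then both $C$ and the constant in front of $\log m$ are polynomial in $1/\epsilon$.

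The additive term is harmless for every network in which each set of new points sends a constant fraction of its edge weight outside the set. This covers clustering, Steiner trees and hierarchies of bounded depth. It also gives $(1+\epsilon)$-approximate vertex cut sparsifiers of polynomial size for such networks (Section 6).

Finally, interaction between new points has an inherent price (Theorem 7.1). Already for $m=\Theta(1/\epsilon)$ inputs, the set $\mathcal N$ may need $2^{2^{\Omega(1/\epsilon)}}$ points, and a linear sketch needs $2^{\Omega(1/\epsilon)}$ measurements.

**Related work.** Bury and Schwiegelshohn [6] gave a PTAS for the Jaccard 1-center. Carmel and Krauthgamer [7] gave coresets for the Jaccard median, with applications to $k$-median. Small candidate sets are known for particular objectives, such as Euclidean clustering [4] and, through restricted components, Steiner trees [5].

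Makarychev, Makarychev and Razenshteyn [17] used Kirszbraun's theorem to show that random projections preserve Euclidean clustering costs. The closest work on $\ell_1$ is by Charikar and Waingarten [8]. They sketch clustering costs that are sums of $p$-th powers of $\ell_p$ distances, for $p\in[1,2]$. Their method needs a cost that adds over coordinates, and they leave other exponents open. Theorem 5.1 treats every exponent for $p=1$, as well as the Jaccard metric and interacting centers. It keeps one sketch per input, whereas they also compress the number of inputs.

Maps of the kind (1.1) in $\ell_1$ are dual to vertex cut sparsifiers [16, 18]. The case without interaction corresponds to quasi-bipartite graphs. These have polynomial-size sparsifiers by Andoni, Gupta and Krauthgamer [2], and Chen and Tan [9] obtain them by contraction. Our $\ell_1$ result without interaction is thus close to known results. The main novelty is the case where both points in (1.1) are arbitrary.

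Several of our ideas have earlier sources. The construction is an energy-increment argument in the style of [12, 22], averaged over levels as in strong regularity [1]. The use of order and mass preservation in Section 4 follows Crandall and Tartar [11]. The sketch is a form of precision sampling [3]. The lower bound adapts Potechin's amortized branching programs [19], which are related to an argument of Razborov [20].

## 2 Preliminaries

Let $X=\{x_1,\dots,x_m\}\subseteq\mathbb R^n_+$ consist of $m\ge2$ distinct non-zero vectors. Multiplicities affect only the objective, so we ignore them. Put $x_0=0$, write $\|\cdot\|$ for the $\ell_1$ norm, and let $\sigma=\max_{i\ge1}\|x_i\|/\min_{i\ge1}\|x_i\|$. The Jaccard distance is a metric, with $D(0,0)=0$ and otherwise

$$D(y,y')=\frac{2\|y-y'\|}{\|y\|+\|y'\|+\|y-y'\|}\ \ge\ 1-\frac{\min(\|y\|,\|y'\|)}{\max(\|y\|,\|y'\|)}.\tag{2.1}$$

Let $\rho(y)=\min_{0\le i\le m}\|y-x_i\|$. Then

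$$\rho(y)\le\|y\|\qquad\text{and}\qquad\rho(y)\le2D(y,X)\,\|y\|.\tag{2.2}$$

The second bound follows from the first if $D(y,X)\ge1/2$. Otherwise it follows from $\|y-x_i\|\le D(y,x_i)\,(\|y\|+\|y-x_i\|)$.

DEFINITION 2.1. (RETRACTION) *An $\epsilon$-retraction is a map $\Pi:\mathbb R^n_+\to\mathbb R^n_+$ that fixes each input and satisfies (1.1) for all $y,y'$. A star $\epsilon$-retraction has to satisfy (1.1) only for $y'\in X$.*

Only the inputs are required to be fixed. A star $\epsilon$-retraction satisfies $d(\Pi y,x_i)\le(1+2\epsilon)d(y,x_i)$ for all $y$ and $i\ge1$.

Let $\Omega=[n]\times\mathbb R_+$, with Lebesgue measure on each fiber. We identify a vector $y$ with the function $(j,u)\mapsto\mathbf 1[u<y_j]$ on $\Omega$. This turns $\ell_1$ distances into $L_1$ distances, which we also write as $\|\cdot\|$. The notation $\|\cdot\|_2$ always refers to $L_2(\Omega)$. In particular, $\|y-y'\|_2^2=\|y-y'\|$ for vectors $y,y'$.

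For integrable $f,f':\Omega\to[0,1]$, define the directed distance $\delta(f,f')=\int(f-f')_+$. It satisfies the triangle inequality, and

$$\|f-f'\|=\delta(f,f')+\delta(f',f),\qquad\|f\|-\|f'\|=\delta(f,f')-\delta(f',f).\tag{2.3}$$

We convert $f$ to the vector $\bar f$ with coordinates $\bar f_j=\int_0^\infty f(j,u)\,du$. This preserves norms and does not increase distances.

DEFINITION 2.2. (NETWORK) *A network is a finite graph with edge weights $w\ge0$. Some nodes are pinned to inputs and the others are free. A placement assigns a vector $y_v$ to each free node, and costs $\sum_{uv}w_{uv}\,d(y_u,y_v)$. The network has conductance at least $1/H$ if, for every set $U$ of free nodes, the edges leaving $U$ weigh at least $\frac1H\sum_{v\in U}\deg_w(v)$.*

LEMMA 2.1. *In a network of conductance at least $1/H$, an $\epsilon$-retraction increases the cost of any placement by a factor of at most $1+\epsilon+\epsilon H$.*

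*Proof.* Let $r_v=d(y_v,X)$, which is zero at pinned nodes. The additive terms in (1.1) sum to $\epsilon\sum_v\deg_w(v)\,r_v$. Apply the conductance condition to $U=\{v:r_v>\theta\}$ and integrate over $\theta>0$. This gives
$$\sum_v\deg_w(v)\,r_v\le H\sum_{uv}w_{uv}|r_u-r_v|\le H\sum_{uv}w_{uv}\,d(y_u,y_v).\qquad\square$$

In Sections 3–5 we assume that $1/\epsilon$ is an integer and $\epsilon\le1/10$. We construct $O(\epsilon)$-retractions, and the theorems follow by rescaling $\epsilon$.

## 3 A retraction for the ℓ₁ metric

We approximate each vector $y$ in $L_2(\Omega)$ by a formula in the inputs. Suppose that the approximations of $y$ and $y'$ are much farther apart than $y$ and $y'$ themselves. Then moving the two approximations slightly toward each other reduces their total squared error. This move is one more gate of a formula. The error cannot drop substantially at many depths, so at most depths the approximations are not much farther apart than the vectors.

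### 3.1 The construction

Set $\kappa=\epsilon^3$, $L=\epsilon^{-4}$ and $\Gamma=\epsilon^{-7}$. For $p,p'\in[0,1]$, let $\psi(p,p')=\min\{\kappa,(p-p')_+\}$, and define two gates:
$$p\downarrow p'=p-\psi(p,p'),\qquad p\uparrow p'=p+\psi(p',p).$$
Each gate returns a value between its arguments.

A *formula* is a binary tree of gates whose leaves are labeled by indices in $\{0,\dots,m\}$. It is a function of $m+1$ bits. Substituting $x_0,\dots,x_m$ makes it a function from $\Omega$ to $[0,1]$. We also use the rounding function $\tau(p)=\min\{1,(p-\epsilon)_+/(1-2\epsilon)\}$.

Given $y$, we choose formulas $z_0,\dots,z_L$ as follows.

1. Let $z_0$ be a leaf $x_i$ with $\|y-x_i\|=\rho(y)$. If $\rho(y)=0$, let every $z_\ell$ be this leaf and go to step 3.
2. For $\ell=1,\dots,L$, choose $z_\ell$ to minimize $e_\ell(y)=\|y-z_\ell\|_2^2$ among the following formulas.
   - *General version:* all formulas of depth at most $\ell$ whose leaves are within $\Gamma^\ell\rho(y)$ of $y$.
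   - *Star version:* $z_{\ell-1}$, and all $z_{\ell-1}\downarrow x_i$ and $z_{\ell-1}\uparrow x_i$ with $\|y-x_i\|\le\Gamma\rho(y)$.
3. Return $f_y=\frac1L\sum_{\ell=0}^{L-1}\tau(z_\ell)$.

We call an expression of the form in step 3 a *recipe*. The family of all recipes is obtained by dropping the distance restrictions on the leaves, so it depends only on $m$ and $\epsilon$. A single leaf is a recipe. Wherever all leaves of a recipe take the same value, the recipe takes that value.

There are at most $(3m+3)^{2^\ell}$ formulas of depth at most $\ell$. Hence the two versions have the following parameters, where $q$ bounds the number of distinct leaves of a recipe and all leaves of $f_y$ lie within $\Lambda\rho(y)$ of $y$.

| version | number of recipes | $q$ | $\Lambda$ |
|---|---|---|---|
| general | at most $(3m+3)^{2^L}$ | $2^L$ | $\Gamma^L$ |
| star | at most $(2m+3)^L$ | $L$ | $\Gamma$ |

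In both versions $\rho(y)=e_0(y)\ge e_1(y)\ge\cdots\ge0$. So the set $\{|z_\ell-y|>\epsilon\}$ has measure at most $\rho(y)/\epsilon^2$. Outside this set $\tau(z_\ell)=y$. Therefore

$$\|f_y-y\|\le\rho(y)/\epsilon^2.\tag{3.1}$$

### 3.2 Pairs at a common scale

Fix vectors $y,y'$ with formulas $z_\ell,z'_\ell$, and abbreviate $\rho=\rho(y)$, $\rho'=\rho(y')$. Call the pair *coupled* if, for each $\ell<L$ and each gate $\circ$,
$$e_{\ell+1}(y)\le\|y-z_\ell\circ z'_\ell\|_2^2\qquad\text{and}\qquad e_{\ell+1}(y')\le\|y'-z'_\ell\circ z_\ell\|_2^2.$$
This condition is symmetric in $y$ and $y'$.

LEMMA 3.1. *If $y,y'$ are coupled, then $\delta(f_y,f_{y'})\le(1+3\epsilon)\,\delta(y,y')+2\epsilon(\rho+\rho')$.*

*Proof.* Fix $\ell$ and a point of $\Omega$. Write $z,z'$ for the values of $z_\ell,z'_\ell$ there, and let $\psi=\psi(z,z')$. Then $z\downarrow z'=z-\psi$ and $z'\uparrow z=z'+\psi$. These two moves decrease the total squared error by
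$$(y-z)^2-(y-z+\psi)^2+(y'-z')^2-(y'-z'-\psi)^2=2\psi\,\big[(z-z'-\psi)-(y-y')\big].$$
We have $\psi\,(z-z'-\psi)=\kappa\,(z-z'-\kappa)_+$ and $0\le\psi\le\kappa$. So the decrease is at least $2\kappa\,[(z-z'-\kappa)_+-(y-y')_+]$. Integrating and using the coupling, we obtain
$$\int(z_\ell-z'_\ell-\kappa)_+\le\delta(y,y')+\frac{e_\ell(y)-e_{\ell+1}(y)+e_\ell(y')-e_{\ell+1}(y')}{2\kappa}.$$
The last term telescopes, and $\kappa L=1/\epsilon$. Hence

$$\frac1L\sum_{\ell<L}\int(z_\ell-z'_\ell-\kappa)_+\le\delta(y,y')+\frac\epsilon2(\rho+\rho').\tag{3.2}$$

Now let $B_\ell=\{|z_\ell-y|>\epsilon\}\cup\{|z'_\ell-y'|>\epsilon\}\cup\{y>y'\}$. Its measure is at most $(\rho+\rho')/\epsilon^2+\delta(y,y')$. Outside $B_\ell$ we have $\tau(z_\ell)-\tau(z'_\ell)=y-y'\le0$. Since $\tau$ is non-decreasing with slope at most $1/(1-2\epsilon)$,
$$\big(\tau(z_\ell)-\tau(z'_\ell)\big)_+\le\frac{(z_\ell-z'_\ell-\kappa)_++\kappa\mathbf 1_{B_\ell}}{1-2\epsilon}.$$
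Integrate, average over $\ell$, and use (3.2) and the convexity of $(\cdot)_+$. This gives
$$\delta(f_y,f_{y'})\le\frac{(1+\kappa)\,\delta(y,y')+\frac32\epsilon(\rho+\rho')}{1-2\epsilon},$$
which implies the claim for $\epsilon\le1/10$. □

### 3.3 Arbitrary pairs

LEMMA 3.2. *In the general version, all $y,y'$ satisfy*
$$\delta(f_y,f_{y'})\le\delta(y,y')+6\epsilon\,(\|y-y'\|+\rho+\rho').$$
*In the star version this holds whenever $y$ or $y'$ is an input.*

*Proof.* Assume $\rho\ge\rho'$ and let $h=\|y-y'\|$. We prove the inequality in both directions. There are three cases.

*Case 1: $h\ge\rho/\epsilon^3$.* By (3.1), replacing $y,y'$ by $f_y,f_{y'}$ changes each directed distance by at most $2\rho/\epsilon^2\le2\epsilon h$.

*Case 2: $h<\rho/\epsilon^3$ and $\rho'<\epsilon^3\rho$.* Choose $x_b$ with $\|y'-x_b\|=\rho'$. Then $\|y-x_b\|\le h+\rho'\le\Gamma\rho$.

All formulas chosen for $x_b$ are the leaf $x_b$, and they have error zero. In both versions, $z_\ell\downarrow x_b$ and $z_\ell\uparrow x_b$ are available to $y$ at level $\ell+1$. So $y$ and $x_b$ are coupled.

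Also $\|y'-x_b\|\le\epsilon\rho$, and $\|f_{y'}-x_b\|\le2\epsilon\rho$ by (3.1). Lemma 3.1 now gives
$$\delta(f_y,f_{y'})\le(1+3\epsilon)\big(\delta(y,y')+\epsilon\rho\big)+4\epsilon\rho\le\delta(y,y')+3\epsilon h+6\epsilon\rho.$$
The other direction is identical.

*Case 3: $h<\rho/\epsilon^3$ and $\rho'\ge\epsilon^3\rho$.* Here neither point is an input, so only the general version is concerned. Every leaf of $z_\ell$ or $z'_\ell$ lies within
$$h+\Gamma^\ell\rho\le(\epsilon^{-6}+\epsilon^{-3}\Gamma^\ell)\,\rho'\le\Gamma^{\ell+1}\rho'$$
of both $y$ and $y'$. So either gate, applied to $z_\ell$ and $z'_\ell$ in either order, is available to both points at level $\ell+1$. The pair is coupled and Lemma 3.1 applies. □

THEOREM 3.1. *Under $\ell_1$, every $X$ has an $\epsilon$-retraction into a set of size $m^{2^{O(\epsilon^{-4})}}$, and a star $\epsilon$-retraction into a set of size $m^{O(\epsilon^{-4})}$. For fixed $\epsilon$, both sets can be listed in polynomial time.*

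*Proof.* Let $\Pi y=\bar f_y$, and take the set of all $\bar f$ with $f$ a recipe. Inputs are fixed by step 1. Adding the two directions of Lemma 3.2 gives

$$\|f_y-f_{y'}\|\le\|y-y'\|+12\epsilon\,(\|y-y'\|+\rho+\rho'),\tag{3.3}$$

and $\rho(y)\le d(y,X)$. On each fiber a recipe is a step function with at most $m$ breakpoints, so $\bar f$ is easy to compute. □

## 4 A retraction for the weighted Jaccard metric

A recipe discards the part of $y$ that is unrelated to the inputs. This can shrink the denominator in (2.1), and two new points may have been close precisely because they shared such a part. We restore the lost mass on one coordinate. The directed form of Lemma 3.2 is what pays for this.

A *candidate* is a pair $N=(f,t)$ of a recipe and a number $t\ge0$, called its *padding*. It stands for the vector $V(N)$ obtained by adding $t$ to the first coordinate of $\bar f$. Put
$$s(N)=\|f\|+t,\qquad h(N,N')=\|f-f'\|+|t-t'|.$$
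Then $\|V(N)\|=s(N)$ and $\|V(N)-V(N')\|\le h(N,N')$.

For a vector $y$, let $t^*_y=\big((1-\epsilon)\|y\|-\|f_y\|\big)_+$. If $t^*_y\le\epsilon^4\|y\|$, set $t_y=0$. Otherwise obtain $t_y$ by rounding $t^*_y$ down to an integer power of $1+\epsilon^3$. Let $N_y=(f_y,t_y)$. For an input, $N_{x_i}=(x_i,0)$.

LEMMA 4.1. *Every $y$ satisfies $s(N_y)\ge(1-2\epsilon)\|y\|$. For the pairs covered by Lemma 3.2,*
$$h(N_y,N_{y'})\le\|y-y'\|+13\epsilon\,(\|y-y'\|+\rho+\rho').$$

*Proof.* We first show that $0\le t^*_y-t_y\le\epsilon\rho$. By (3.1), $t^*_y\le\rho/\epsilon^2$, so rounding to a power loses at most $\epsilon\rho$. If instead $0<t^*_y\le\epsilon^4\|y\|$, then $\epsilon\|y\|<\|y\|-\|f_y\|\le\rho/\epsilon^2$, and hence $t^*_y<\epsilon\rho$. The bound on $s(N_y)$ follows because $\rho\le\|y\|$.

Let $A=\delta(y,y')$ and $B=\delta(y',y)$, and let $A_f,B_f$ be the corresponding quantities for $f_y,f_{y'}$. By (2.3),
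$$\begin{aligned}\|f_y-f_{y'}\|+|t^*_y-t^*_{y'}|&\le A_f+B_f+|(A-B)-(A_f-B_f)|+\epsilon\|y-y'\|\\&=\max\{A-B+2B_f,\ B-A+2A_f\}+\epsilon\|y-y'\|.\end{aligned}$$
By Lemma 3.2, the maximum is at most $A+B+12\epsilon(\|y-y'\|+\rho+\rho')$. Rounding the two paddings adds at most $\epsilon(\rho+\rho')$. □

For use in Section 5, we allow $h$ and $s$ to be estimated. Call symmetric estimates $\hat h\ge h$ and estimates $0\le\hat s\le s$ *accurate* if, for all $y,y'$,

$$\hat h(N_y,N_{y'})\le h(N_y,N_{y'})+\epsilon\,(\|y-y'\|+\rho+\rho'),\qquad\hat s(N_y)\ge s(N_y)-\epsilon\|y\|.\tag{4.1}$$

The exact values are accurate. Given accurate estimates, define
$$\hat D(N,N')=\min\Big\{1,\ \frac{2\hat h(N,N')}{\hat s(N)+\hat s(N')+\hat h(N,N')}\Big\},$$
with $0/0=0$ and $\hat D(N,N)=0$. By (2.1), $\hat D(N,N')\ge D(V(N),V(N'))$.

It remains to make the set of paddings finite. Let $\mu=\min_{i\ge1}\|x_i\|$ and $\nu=\sum_i\|x_i\|$, and put
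$$s_-=\frac{\epsilon\mu}{2\Lambda},\qquad s_+=\frac{\nu}{\epsilon^2}.$$
For $y\ne0$, let $y^\circ$ be the positive multiple of $y$ whose norm is the point of $[s_-,s_+]$ nearest to $\|y\|$. Put $0^\circ=x_1$. The candidates $N_{y^\circ}$ use only $O(\epsilon^{-3}\log(m\sigma\Lambda/\epsilon))$ paddings, since every non-zero one is a power of $1+\epsilon^3$ in $[\epsilon^4s_-/2,\ s_+]$.

LEMMA 4.2. *With accurate estimates, the general version satisfies*
$$\hat D(N_{y^\circ},N_{y'^\circ})\le(1+O(\epsilon))\,D(y,y')+O(\epsilon)\big(D(y,X)+D(y',X)\big)$$
*for all $y,y'$. The star version satisfies this whenever $y'\in X$.*

*Proof.* If $y=y'$ the left side is zero. If $D(y,y')\ge1-\epsilon$, the claim follows from $\hat D\le1$. We exclude these cases, so both vectors are non-zero.

Suppose first that both norms lie in $[s_-,s_+]$. By Lemma 4.1 and (4.1), $\hat s(N_y)\ge(1-3\epsilon)\|y\|$, and likewise for $y'$. Also $\hat h\le(1+14\epsilon)\|y-y'\|+14\epsilon(\rho+\rho')$. The expression for $\hat D$ increases with $\hat h$ and decreases with $\hat s$. Thus
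$$\hat D\le(1+O(\epsilon))\,D(y,y')+O(\epsilon)\Big(\frac{\rho}{\|y\|}+\frac{\rho'}{\|y'\|}\Big),$$
and (2.2) completes this case.

Now suppose that $\|y\|\notin[s_-,s_+]$. Then $D(y,X)\ge1/2$ by (2.1), so an additive error $O(\epsilon)$ is allowed. Since $D(y,y')<1-\epsilon$, the two norms are within a factor $1/\epsilon$ of each other. So either both are at least $\nu/\epsilon$, or both are at most $\mu/(2\Lambda)$. In particular, $y'$ is not an input. The same alternative holds for $s=\|y^\circ\|$ and $s'=\|y'^\circ\|$.

In the first alternative we use the fact that every recipe has norm at most $\nu$. In the second, the only leaf available to $y^\circ$ or $y'^\circ$ is $x_0$. Either way, $\|f_{y^\circ}\|\le\epsilon s$, and hence $t_{y^\circ}\in[(1-3\epsilon)s,\ s]$. The same holds for $y'^\circ$. Therefore $\hat h\le|s-s'|+O(\epsilon)(s+s')$, and
$$\hat D\le\frac{2|s-s'|}{s+s'+|s-s'|}+O(\epsilon)=1-\frac{\min(s,s')}{\max(s,s')}+O(\epsilon).$$
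Passing to $y^\circ,y'^\circ$ does not increase the ratio of the larger norm to the smaller. By (2.1), the right side is at most $D(y,y')+O(\epsilon)$. □

Taking exact values and $\Pi y=V(N_{y^\circ})$ proves the following.

THEOREM 4.1. *Under the weighted Jaccard metric, every $X$ has an $\epsilon$-retraction into a set of size $m^{2^{O(\epsilon^{-4})}}(1+\log\sigma)$, and a star $\epsilon$-retraction into a set of size $m^{O(\epsilon^{-4})}(1+\log\sigma)$. For fixed $\epsilon$, both sets can be listed in polynomial time.*

## 5 Computing the retract from sketches

A *linear sketch* with $r$ rows is a random $r\times n$ matrix $S$, chosen independently of $X$. The decoder sees $Sx_1,\dots,Sx_m$ and uses exact real arithmetic. Our sketch has three independent parts.

1. The all-ones row, which gives the norms of the inputs.
2. $O(\log m)$ rows of independent Cauchy variables. By Indyk's median estimator [13], these give numbers $\hat d_{ab}$ with $\|x_a-x_b\|\le\hat d_{ab}\le2\|x_a-x_b\|$ for all $0\le a,b\le m$, with probability at least $1-1/(2m)$.
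3. Independent pairs of rows $\alpha=E-E'$ and $\beta=E-E''$. All entries of $E,E',E''$ are independent, and each is the reciprocal of a uniform variable on $(0,1)$.

A very large entry of $E$ exposes one coordinate of the data. The subtraction cancels the drift from the small entries. Using two rows distinguishes a large entry of $E$ from a large entry of $E'$ or $E''$.

LEMMA 5.1. *Let $v_1,\dots,v_k\in\mathbb R^n$, let $W\ge\sum_i\|v_i\|$, and let $\phi:\{0,1\}^k\to[0,1]$ satisfy $\phi(\mathbf 0)=0$. Put*
$$I(v,\phi)=\sum_j\int_0^\infty\phi\big((\mathbf 1[v_{ij}>u])_{i\le k}\big)\,du.$$
*For $\eta,p\in(0,1/2)$, one can estimate $I(v,\phi)$ within $\eta W$, with probability at least $1-p$, from $W$ and the measurements of the $v_i$ by $(k/\eta)^{O(1)}\log(1/p)$ pairs of rows.*

*Proof.* We may assume $W>0$. Let $\gamma=\eta/(32k)$ and $T=W/\gamma^7$. Let $w_j=\max_i|v_{ij}|$, and discard the coordinates with $w_j=0$. For one pair of rows, the decoder computes the bits
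$$b_i=\mathbf 1\big[\min(\langle\alpha,v_i\rangle,\langle\beta,v_i\rangle)>T\big].$$
We compare $\phi(b)$ with $\Phi=\sum_j\phi\big((\mathbf 1[E_jv_{ij}>T])_i\big)$. Since $T/E_j$ is uniform on $(0,T)$ and $w_j\le T$, we have $\mathbb E\,\Phi=I(v,\phi)/T$.

Call one of the variables $E_j,E'_j,E''_j$ *heavy* if it exceeds $\gamma^3T/w_j$. Let $K$ be the number of heavy variables, and note that $\Phi\le K$. There are three sources of error.

- *Two or more heavy variables.* We have $\mathbb EK\le3W/(\gamma^3T)=3\gamma^4$. By independence, $\mathbb E[K(K-1)]\le9\gamma^8$.
- *A large light part.* The light part of an inner product is its value after the heavy variables are replaced by zero. It has mean zero. A truncated variable has second moment at most $\gamma^3T/w_j$, so the light part has variance at most $2\gamma^3TW$. By Chebyshev's inequality, the probability that one of the $2k$ light parts exceeds $\gamma T$ in absolute value is at most $4k\gamma^8$.
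- *A value near the threshold.* The probability that $|E_jv_{ij}-T|\le\gamma T$ for some $i,j$ is at most $\sum_{i,j}3\gamma|v_{ij}|/T\le3\gamma^8$.

Suppose that none of these occurs. If no entry of $E$ is heavy, then one of the two rows has no heavy variable, so $b=\mathbf 0$ and $\Phi=0$. If $E_j$ is heavy, then both inner products are within $\gamma T$ of $E_jv_{ij}$, so $b_i=\mathbf 1[E_jv_{ij}>T]$ for all $i$. In both cases $\phi(b)=\Phi$.

In general $|\phi(b)-\Phi|\le\max(1,K)$, and $K\le K(K-1)$ when $K\ge2$. Hence
$$|\mathbb E\,\phi(b)-I(v,\phi)/T|\le16k\gamma^8=\frac{\eta W}{2T}.$$
The decoder returns $T$ times the average of $\phi(b)$ over the pairs of rows. By Hoeffding's inequality, $O(\eta^{-2}\gamma^{-14}\log(1/p))$ pairs suffice. □

THEOREM 5.1. *Let $d$ be the $\ell_1$ or the weighted Jaccard distance. There is a linear sketch with $2^{\mathrm{poly}(1/\epsilon)}\log m$ rows from which a decoder computes a finite pseudometric space $(\mathcal C,\hat d)$ with distinguished points $1,\dots,m$. For every $X$, with probability at least $1-1/m$, there are maps $V:\mathcal C\to\mathbb R^n_+$ and $\Pi:\mathbb R^n_+\to\mathcal C$ with $V(i)=x_i$ and $\Pi x_i=i$ such that*

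1. *$d(V(N),V(N'))\le\hat d(N,N')$ for all $N,N'\in\mathcal C$;*
2. *$\hat d(\Pi y,\Pi y')\le(1+\epsilon)\,d(y,y')+\epsilon\,(d(y,X)+d(y',X))$ for all $y,y'$.*

*If (2) is required only for $y'\in X$, then $\mathrm{poly}(1/\epsilon)\log m$ rows suffice. The size of $\mathcal C$ is as in Theorems 3.1 and 4.1. For fixed $\epsilon$, decoding takes time polynomial in $|\mathcal C|$.*

*Proof.* Let $\mathcal C$ be the set of candidates with the paddings of Section 4, or with padding zero in the case of $\ell_1$. The decoder can list $\mathcal C$ because it knows the norms of the inputs. Condition on the success of the Cauchy rows.

Consider recipes $f,f'$. Let $Q$ be the set of their leaves, so $|Q|\le2q$, and let $\Delta$ be its $\ell_1$ diameter. Fix $a\in Q$ and put $v_i=x_i-x_a$ for $i\in Q$.

The function $\phi=|f-f'|$ on $\{0,1\}^Q$ vanishes on the two constant patterns. Splitting the $j$-th fiber of $\Omega$ at height $x_{aj}$ gives
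$$\|f-f'\|=I(v,\phi)+I\big(-v,\ \phi(\mathbf 1-\cdot)\big).$$
Apply Lemma 5.1 to both terms, with $W=\sum_{i\in Q}\hat d_{ia}\le4q\Delta$ and $\eta=\epsilon/(48q\Lambda)$. Adding $2\eta W$ to the estimate gives an upper bound on $\|f-f'\|$. Subtracting $2\eta W$ and truncating at zero gives a lower bound. Each is within $4\eta W\le\epsilon\Delta/(3\Lambda)$ of the truth.

A union bound over all pairs of recipes requires $(q\Lambda/\epsilon)^{O(1)}\log m$ rows. This is the stated number in each version.

Use the upper bounds to define $\hat h$, and the lower bounds for the pairs $(f,x_0)$ to define $\hat s$. For the pair $(f_y,f_{y'})$ we have $\Delta\le\|y-y'\|+2\Lambda(\rho+\rho')$. For the pair $(f_y,x_0)$ we have $\Delta\le3\Lambda\|y\|$. So the estimates are accurate.

For the Jaccard metric, take $\hat d=\hat D$ and apply Lemma 4.2. For $\ell_1$, take $\hat d=\hat h$ off the diagonal and apply (3.3) and (4.1). Finally, replace $\hat d$ by its shortest-path closure. This can only help (2), and it preserves (1) by the triangle inequality for $d$. □

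## 6 Consequences

COROLLARY 6.1. *Consider either metric, and the discrete problem in which all new points must be chosen from the set of Theorem 3.1 or 4.1. Several of them may be placed at the same point.*

1. *Suppose the cost is a non-decreasing function, homogeneous of degree $z$, of the distances from the inputs to their assigned centers. With the star version, the discrete optimum is within a factor $(1+2\epsilon)^z$ of the unrestricted optimum. Arbitrary constraints on the assignment are allowed.*
2. *Suppose the task is to choose and place a network from any family of conductance at least $1/H$. With the general version, the discrete optimum is within a factor $1+\epsilon+\epsilon H$ of the unrestricted optimum.*

*When the sketch of Theorem 5.1 succeeds, both statements hold for $(\mathcal C,\hat d)$, for all such problems simultaneously.*

*Proof.* Retract an unrestricted solution, and use Definition 2.1 or Lemma 2.1. Conversely, each discrete solution is realized by actual vectors at no greater cost. □

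Part 1 covers $k$-median, $k$-means and $k$-center. In particular, Jaccard $k$-median can be approximated as well as discrete metric $k$-median, up to a factor $1+\epsilon$, for every $k$. A recent preprint [15] gives the ratio $1+2/e+\epsilon$ for the discrete problem. For binary inputs, the canonical rounding of [10, Appendix D] then turns each median into a set at no loss.

Part 2 covers unit-weight trees whose free nodes have degree at least three, with $H=3$. Indeed, a set $U$ of free nodes has total degree at least $3|U|$ and spans fewer than $|U|$ edges. It also covers weighted sums of paths that start at inputs and contain at most $\ell$ free nodes each, with $H=2\ell$. These are the networks of $\ell$-level clustering.

The next consequence uses the fact that recipes do not depend on the data. For a graph $G$ with terminals $1,\dots,m$ and a non-constant $a\in\{0,1\}^m$, let $F_G(a)$ be the minimum weight of a cut that splits the terminals as $a$ does.

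COROLLARY 6.2. *Let $G$ be connected and have conductance at least $1/H$, with the terminals as its pinned nodes. There is a graph $G'$ with the same terminals and $m^{2^{\mathrm{poly}(H/\epsilon)}}$ nodes such that $F_G(a)\le F_{G'}(a)\le(1+\epsilon)F_G(a)$ for all $a$.*

*Proof.* Use the general version, with accuracy a small constant times $\epsilon/H$. Let $p$ be a distribution of full support on the non-constant $a$. Define inputs with one coordinate for each $a$ by $x_i(a)=p_aa_i/F_G(a)$. Placing $G$ according to a minimum cut in each coordinate costs 1 in $\ell_1$.

By (3.3) and the proof of Lemma 2.1, some map $\pi$ from nodes to recipes sends each terminal to its own leaf and satisfies
$$\sum_a\frac{p_a}{F_G(a)}\sum_{uv}w_{uv}\,|\pi_u(a)-\pi_v(a)|\le1+\epsilon.$$
Here recipes are evaluated at $a$, with leaf $0$ set to zero. There are finitely many maps $\pi$. By continuity in $p$ and the minimax theorem, there is a random $\pi$ with
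$$\mathbb E\sum_{uv}w_{uv}\,|\pi_u(a)-\pi_v(a)|\le(1+\epsilon)F_G(a)\qquad\text{for every }a.$$

Let $G'$ have the recipes as nodes, and give each pair the expected weight of the edges mapped to it. A cut of $G'$ pulls back to a cut of $G$ under every $\pi$, so $F_{G'}\ge F_G$. Thresholding the values of the recipes at $a$ at a uniform point of $(0,1)$ gives the upper bound. □

## 7 Lower bounds

We first describe a gadget. It is a network whose optimal cost encodes an arbitrary Boolean function of $k$ variables, although its total weight is only $O(k)$.

Let $n=2^k$, and index the coordinates by $a\in\{0,1\}^k$. There are $m=2k+2$ inputs: the truth tables of the $2k$ literals and of the constants $0$ and $1$. The $\ell_1$ cost separates over coordinates, and clipping a placement to $[0,1]$ does not increase it. Fix a coordinate $a$, and let $p_v\in[0,1]$ be the position of node $v$ in that coordinate.

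A *switch* of weight $w$ between nodes $u,v$, controlled by a literal $\xi$, consists of two new free nodes, called *hubs*. The first is joined to $u,v,\xi,0$ and the second to $u,v,\neg\xi,1$. All eight edges have weight $w/2$.

- If $\xi(a)=1$, each hub sees the positions $p_u,p_v,0,1$. Its optimal cost is $\frac w2(1+|p_u-p_v|)$.
- If $\xi(a)=0$, the optimal costs of the hubs are $\frac w2(p_u+p_v)$ and $\frac w2(2-p_u-p_v)$.

So the switch costs $w+w\,\xi(a)\,|p_u-p_v|$. We call it *on* if $\xi(a)=1$.

A *ladder* has layers $0,\dots,k$. Layer $\ell$ has one node for each Boolean function $\varphi$ of the first $\ell$ variables. The two nodes of layer $0$ are pinned to the constants, and the other nodes are free. For $\ell\ge1$ and $c\in\{0,1\}$, join $\varphi$ to its restriction $\varphi|_{a_\ell=c}$ by a switch of weight $2^{-2^\ell}$ that is on when $a_\ell=c$.

For $g:\{0,1\}^k\to\{0,1\}$, the network $G_g$ consists of two ladders. Node $\varphi$ in the last layer of the first is identified with node $\varphi\oplus g$ in the last layer of the second.

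LEMMA 7.1. *The network $G_g$ has conductance at least $1/3$. Its optimal cost in coordinate $a$ is $4k+g(a)$. Every placement in $[0,1]$ costs at least $4k+\mathbb E_\varphi|p_\varphi-\varphi(a)|$ in that coordinate, where $\varphi$ is uniform in the last layer of the first ladder.*

*Proof.* The switches have total weight $4k$. From each ladder node outside layer $0$, exactly one switch that is on leads to the previous layer. Following these switches from $\varphi$ ends at the constant $\varphi(a)$.

If $\varphi$ is uniform, this path visits a uniform node of each layer. So it uses each switch that is on with probability equal to the weight of that switch. By the triangle inequality, the cost is at least
$$4k+\mathbb E_\varphi|p_\varphi-\varphi(a)|+\mathbb E_\varphi|p_\varphi-(\varphi\oplus g)(a)|\ge4k+g(a).$$
Equality is attained by placing each ladder node at the value of its function, using the first ladder for the shared layer.

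Now let $U$ be a set of free nodes. Let $A$ be the total degree of its hubs, and let $B$ be the weight from its ladder nodes to hubs outside $U$. At least half the degree of a hub goes to pinned nodes, and ladder nodes are adjacent only to hubs. So $U$ has total degree at most $\frac32A+B$, and the edges leaving it weigh at least $\frac12A+B$. □

THEOREM 7.1. *Let $k$ be sufficiently large, $m=2k+2$, $n=2^k$ and $\epsilon\le1/(1000k)$. The following hold in both metrics.*

1. *For some $X$, the image of every $\epsilon$-retraction has at least $\frac12e^{n/8}$ points.*
2. *Suppose that, for every $X$, a linear sketch determines the optimal costs of all networks of conductance at least $1/3$ within $1\pm\epsilon$, simultaneously, with probability at least $2/3$. Then it has at least $n/(2m)$ rows.*

*Proof.* We first work in $\ell_1$, allowing zero and negative entries.

For part 1, retract an optimal placement of $G_0$ and clip the result to $[0,1]^n$. By Lemmas 2.1 and 7.1, the resulting vectors $p_\varphi$ satisfy
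$$\mathbb E_\varphi\|p_\varphi-\varphi\|\le4\epsilon\cdot4kn\le n/8.$$
So at least half of all truth tables lie within $n/4$ of a clipped image point. By Hoeffding's inequality, a fixed point of $[0,1]^n$ is that close to at most an $e^{-n/8}$ fraction of them.

For part 2, multiply coordinate $a$ of every input by $\lambda_a=10+\zeta_a$, where $\zeta$ is a standard Gaussian vector. The optimal cost of $G_g$ becomes $\sum_a|\lambda_a|(4k+g(a))$. Suppose the sketch has $r<n/(2m)$ rows. Fix a matrix and decoder coins that succeed with probability at least $2/3$ over $\zeta$.

The measurements form a linear function of $\lambda$ of rank less than $n/2$. Let $P$ be the orthogonal projection onto its kernel. Then $\lambda'=\lambda-2P\zeta$ has the same distribution and the same measurements as $\lambda$. So the decoder succeeds on both, with the same answers, with probability at least $1/3$.

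Since $0\le P_{aa}\le1$,
$$\mathbb E\|P\zeta\|=\sqrt{2/\pi}\sum_a\sqrt{P_{aa}}\ge\sqrt{2/\pi}\,\operatorname{tr}P\ge0.39\,n.$$
By Gaussian concentration, $\|P\zeta\|\ge n/3$ with probability $1-o(1)$. By the law of large numbers, with probability $1-o(1)$ both $\lambda$ and $\lambda'$ have norm at most $11n$ and negative parts of norm at most $n/100$. In that event $\sum_a\big||\lambda_a|-|\lambda'_a|\big|\ge n/2$.

Let $g(a)=\mathbf 1[|\lambda_a|>|\lambda'_a|]$. The optimal cost of $G_g$ minus that of $G_{1-g}$ differs by at least $n/2$ between the two instances. But correct common answers force this difference to be at most $4\epsilon\cdot11n(4k+1)\le0.22\,n$. This is a contradiction.

Finally, add a large number $B$ to every coordinate of every input. The inputs become positive, in part 2 with probability as close to 1 as we wish. Neither the $\ell_1$ costs nor the information in a linear sketch change. By (2.1),
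$$nB\cdot D(y+B\mathbf 1,\ y'+B\mathbf 1)=(1+o(1))\,\|y-y'\|$$
as $B\to\infty$, uniformly for $y,y'$ in a bounded set. The networks are connected, so placements of Jaccard cost $O(1/B)$ stay within a bounded distance of the inputs. Both arguments leave room for the factor $1+o(1)$, so they also apply to the Jaccard metric. □

By Corollary 6.1, a sketch as in Theorem 5.1 with accuracy $\epsilon/4$ has the property in part 2. So the exponential dependence in that theorem is necessary.

## 8 Conclusions

For fixed $\epsilon$, the Jaccard and $\ell_1$ spaces around $m$ inputs can be replaced by polynomially many points, up to the error in (1.1), and the distances between these points can be computed from sketches with $O(\log m)$ rows. The dependence on $1/\epsilon$ is polynomial when new points interact only with the inputs. It is necessarily exponential when they also interact with one another.

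Two questions remain. The degree of the polynomial lies between $2^{\Omega(1/\epsilon)}$ and $2^{O(\epsilon^{-4})}$, and we have not determined the correct power of $\epsilon$. Also, our guarantee for networks weakens as the conductance tends to zero, and we do not know how large a sketch must be to preserve the costs of all networks for a fixed $\epsilon$.

## References

[1] N. Alon, E. Fischer, M. Krivelevich, and M. Szegedy. Efficient testing of large graphs. *Combinatorica*, 20, 2000.

[2] A. Andoni, A. Gupta, and R. Krauthgamer. Towards (1+ε)-approximate flow sparsifiers. In *Proc. SODA*, 2014.

[3] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. In *Proc. FOCS*, 2011.

[4] M. Bădoiu, S. Har-Peled, and P. Indyk. Approximate clustering via core-sets. In *Proc. STOC*, 2002.

[5] A. Borchers and D.-Z. Du. The k-Steiner ratio in graphs. *SIAM J. Comput.*, 26, 1997.

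[6] M. Bury and C. Schwiegelshohn. On finding the Jaccard center. In *Proc. ICALP*, 2017.

[7] A. Carmel and R. Krauthgamer. Stable coresets: Unleashing the power of uniform sampling. arXiv:2509.22189, 2025.

[8] M. Charikar and E. Waingarten. Polylogarithmic sketches for clustering. arXiv:2204.12358, 2022.

[9] Y. Chen and Z. Tan. Cut-preserving vertex sparsifiers for planar and quasi-bipartite graphs. In *Proc. ICALP*, 2025.

[10] F. Chierichetti, R. Kumar, S. Pandey, and S. Vassilvitskii. Finding the Jaccard median. In *Proc. SODA*, 2010.

[11] M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. AMS*, 78, 1980.

[12] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

[13] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 53, 2006.

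[14] M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 22, 1934.

[15] OpenAI. The approximation threshold for metric k-median. Preprint, github.com/openai/math, 2026.

[16] K. Makarychev and Y. Makarychev. Metric extension operators, vertex sparsifiers and Lipschitz extendability. In *Proc. FOCS*, 2010.

[17] K. Makarychev, Y. Makarychev, and I. Razenshteyn. Performance of Johnson–Lindenstrauss transform for k-means and k-medians clustering. In *Proc. STOC*, 2019.

[18] A. Moitra. Approximation algorithms for multicommodity-type problems with guarantees independent of the graph size. In *Proc. FOCS*, 2009.

[19] A. Potechin. A note on amortized branching program complexity. In *Proc. CCC*, 2017.

[20] A. A. Razborov. On submodular complexity measures. In *Boolean Function Complexity*, Cambridge University Press, 1992.

[21] H. Späth. The minisum location problem for the Jaccard metric. *OR Spektrum*, 3, 1981.

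[22] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *Proc. CCC*, 2009.
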